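# Implicit Coordination of Small Cell Caches without User Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cellular network with overlapping cells and a cache at each base station (BS). Leonardi and Neglia showed that, if users piggyback one bit on their requests, the qLRU-Lazy policy approaches a locally optimal allocation as $q$ vanishes. Later work obtained global optimality. Both results rest on two approximations of the cache dynamics. We show that a different policy, Blink, needs neither the bit nor the approximations. We assume Poisson requests, contents of equal size, and users who choose uniformly among the BSs that offer a content. Under Blink, each BS counts the hits it serves and occasionally hides its cache at random. It needs a timer and the list of content names, but no messages, synchronization, or knowledge of popularities and topology. On every finite network, the expected long-run fraction of time spent in globally optimal allocations tends to one as a common parameter vanishes. On planar networks with bounded range, BS density and cell load, the expected average hit rate comes within $\varepsilon$ per cell of the optimum in a time that is polynomial in the catalogue size and independent of the number of BSs. The degree of this polynomial depends on $\varepsilon$ and on those bounds, and it is large.

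## I. Introduction

Caches at base stations let a cellular network deliver popular contents without using the backhaul. In a dense deployment many users are in range of several BSs, so the caches should be filled jointly. A second copy of a content is useless to a user who can already reach the first one. The value of a copy therefore depends on what the neighbouring caches store.

A BS does not see this value directly. Some of the requests it serves would have been misses without it, while others would have been served by a neighbour. Caching schemes usually tell the two apart by letting BSs exchange their states, or by letting users report what they see. In this paper we show that a BS can recover the value of a copy from its own hit counts, and that this is enough to reach the global optimum.

### A. Related work

Hit rate maximization with overlapping cells was formulated in [3]. The problem is NP-hard, and a greedy algorithm that knows the popularities obtains half of the optimum. Extensions of LRU that need no popularity information were proposed in [4].

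Our starting point is the work of Leonardi and Neglia [1]. Under their *lazy* rule, a user tells the serving BS whether another copy was within reach. Their main result [1, Prop. V.3] is that qLRU-Lazy caches approach a locally optimal allocation as $q\to0$, in general with different values of $q$ at different cells. The analysis uses the characteristic time approximation and replaces the resulting process with a Markov chain.

Neglia, Leonardi, Ricardo and Spyropoulos [2] extended the policy to other metrics and obtained global optimality [2, Prop. IV.1]. They use the same two approximations, piggybacked information, and parameters $q^{\gamma_b}$ whose exponents depend on the traffic. Neither result bounds the convergence time.

Chattopadhyay, Błaszczyszyn and Keeler [5] proved global optimality without approximations by means of Gibbs sampling, also when popularities are estimated online. In their scheme neighbouring BSs exchange their cache states. The same holds for the collaborative bandit algorithms with regret guarantees in [6]. We take from [5] the idea of sampling allocations from a Gibbs distribution.

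Learning from one's own payoff alone has been studied in game theory. Marden, Young and Pao [7] maximize welfare in interdependent games with synchronous rounds and noiseless payoffs. Bistritz and Leshem [8] adapt those dynamics to bandits with collisions. Applied to caching, the rule of [7] would treat every possible cache configuration as a separate action, and its guarantee is a limit for a fixed game.

### B. Paper contribution

We make three contributions.

First, we show in Sec. IV that independent, rare and unsynchronized interruptions of service reveal to each BS the marginal value of its copies. The interruptions are independent of all observations, so they carry no messages.

Second, we prove in Sec. V that the resulting policy is asymptotically globally optimal on every finite network. Compared with [1], [2], this removes the piggybacked information, both approximations and the cell-dependent tuning. Compared with [5], it removes the communication among BSs.

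Third, we give a finite-time bound. For a fixed accuracy, on planar networks with bounded range, density and load, the time needed is polynomial in the catalogue size and does not grow with the number of BSs.

The proofs use three known techniques. We use free energy as a Lyapunov function, as Holley [9] did for spin systems. We bound the size of improving moves with the Steinitz lemma [10], as is done for block-structured integer programs [11]; see [12] for a centralized use of that block structure in caching. Finally, we use the shifted grids of Hochbaum and Maass [13].

Our results concern a new policy, and Sec. III shows that they cannot hold for qLRU-Lazy itself. The policy needs a timer and the list of content names. It also occasionally withholds a stored content or fetches one that was not requested, and we charge it for both. The constants in our bounds are far too large to guide a deployment, and we report no experiments.

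## II. Network Operation

We use the delivery protocol of [1]. A user who wants content $f$ asks the BSs in range whether they have it. If at least one BS declares $f$, the user downloads it from one of the declaring BSs, chosen uniformly at random. This is a *hit* at the chosen BS. Otherwise the request is a *miss* and is served through the backhaul.

The download request carries no additional information, and only the serving BS updates its state. In the terminology of [1], this is the *blind* update rule. Our policy ignores misses altogether.

We allow a BS to be *hidden* for some time. A hidden BS keeps its contents but declares none of them.

## III. Model

There are $B$ BSs and $F\ge2$ contents of equal size. Each cache holds up to $C$ contents, with $1\le C\le F$.

A *class* is a pair $(f,I)$, where $f$ is a content and $I$ is a nonempty set of BSs. It consists of the requests for $f$ from users covered by exactly the BSs in $I$. The classes generate independent Poisson processes with arbitrary rates $\lambda_{f,I}\ge0$. The stationary model of [1] is the case where $\lambda_{f,I}$ is the popularity of $f$ times the expected number of such users.

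The *load* of cell $b$ is $\sum_f\sum_{I\ni b}\lambda_{f,I}$, and $\Lambda\ge1$ denotes an upper bound on all loads. The *neighbours* of $b$ are $b$ itself and the BSs that share a class of positive rate with it. We write $d$ for the largest number of neighbours of a BS. The policy uses none of $B$, $\Lambda$ and $d$.

An *allocation* $x$ is a set of copies $(b,f)$, with at most $C$ copies at each BS. Let $k_{f,I}(x)$ be the number of BSs in $I$ that store $f$. The hit rate of $x$ is

$$G(x)=\sum_{f,I}\lambda_{f,I}\,\mathbf 1\{k_{f,I}(x)\ge1\}.$$

We call $x$ *optimal* if $G(x)=G^*:=\max_z G(z)$. The function $G$ is a sum over contents, and each term is nondecreasing in the set of copies of that content. In particular, requiring full caches would not change $G^*$.

The *marginal gain* of a copy $(b,f)\in x$ is

$$\Delta_{b,f}(x)=G(x)-G(x\setminus\{(b,f)\})=\sum_{I\ni b}\lambda_{f,I}\,\mathbf 1\{k_{f,I}(x)=1\}.$$

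The marginal gains of the copies in one cache sum to at most $\Lambda$.

We study the exact dynamics, with hard capacity constraints. In this setting qLRU-Lazy need not be even locally optimal. Take one BS, $C=1$, and two contents with rates $\lambda_1>\lambda_2>0$. The cache switches to content $f$ at rate $q\lambda_f$. For every $q$, it thus holds the worse content for a fraction $\lambda_2/(\lambda_1+\lambda_2)$ of the time.

## IV. The Blink Policy

### A. Marginal gains from local hit counts

Raw hit counts are misleading. Consider two coincident cells with $C=1$, and two contents with rates 3 and 1. If the first BS stores the popular content, the second one receives hits at rate $3/2$ by duplicating it, and at rate 1 by storing the other content. Yet the duplicate adds nothing to the hit rate.

Random hiding corrects this. Fix an allocation $x$ and a copy $(b,f)\in x$. Let $\sigma(H)$ be the rate of hits for $f$ at $b$ when $H$ is the set of hidden BSs. Let $\bar\sigma$ be the mean of $\sigma(H)$ when each BS is hidden independently with probability $1/m$.

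Consider a class $(f,I)$ with $b\in I$ and $k=k_{f,I}(x)$ holders. If nobody is hidden, $b$ serves a fraction $1/k$ of it. Under random hiding, a request is a hit with probability $1-m^{-k}$, and by symmetry it is a hit at $b$ with probability $(1-m^{-k})/k$. Hence

$$m\big(\sigma(\emptyset)-\bar\sigma\big)=\sum_{I\ni b}\lambda_{f,I}\frac{m^{1-k_{f,I}(x)}}{k_{f,I}(x)}\in\Big[\Delta_{b,f}(x),\ \Delta_{b,f}(x)+\frac{\Lambda}{m}\Big].\tag{1}$$

To first order, the shared traffic that $b$ loses while it is hidden equals the traffic that it gains while its neighbours are hidden. Only the traffic that no other BS can serve remains in the difference. This cancellation is an instance of Myerson's balanced contributions property of the Shapley value [14].

A BS can measure both terms in (1) without knowing when its neighbours hide. Over a short interval it most likely sees $\sigma(\emptyset)$, and over a long interval it sees $\bar\sigma$.

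### B. Description of the policy

Blink has one integer parameter $r\ge2$, common to all BSs. Set

$$m=F^{r^2},\qquad s=m^4,\qquad q=m^{-9},\qquad \beta=rC\ln F.$$

Note that $\beta\ge1$, and that $q\to0$ means $r\to\infty$.

Each BS divides time into *slots* of length $s$ and groups them into *frames* of $s+1$ slots. A frame has length $W=s(s+1)\le2m^8$. The timers of different BSs run at the same speed, but their offsets are arbitrary. BS $b$ follows three rules, using private randomness.

1. **Hiding.** At the start of each slot, it decides with probability $1/m$ to be hidden during that slot.
2. **Counting.** For each content $f$ stored throughout a frame, it counts its hits for $f$ in the first slot, $A$, and in the other $s$ slots, $A'$. At the end of the frame it sets
$$\hat\Delta_{b,f}=\max\Big\{0,\ m\Big(\frac As-\frac{A'}{s^2}\Big)\Big\}.$$
A newly inserted content starts with $\hat\Delta_{b,f}=0$.
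3. **Updating.** At each tick of a Poisson clock of rate $q$, it draws a content $f$ uniformly from the catalogue. If $f$ is absent and the cache is not full, it fetches and stores $f$. If $f$ is present, it evicts $f$ with probability $e^{-\beta\hat\Delta_{b,f}}$.

A BS keeps $O(C)$ numbers and increments one counter per hit.

Let $X(t)$ be the allocation at time $t$. The *initial state* consists of the allocation, counters, estimates, timer offsets and hidden BSs at time 0. It is arbitrary in all our results.

**Proposition IV.1.** *For every $t\ge3W$ and every pair $(b,f)$,*

$$\mathbb E\Big[\mathbf 1\{(b,f)\in X(t)\}\,\big|e^{-\beta\hat\Delta_{b,f}(t)}-e^{-\beta\Delta_{b,f}(X(t))}\big|\Big]\le\frac{12\,d\beta\Lambda}{m}.$$

The proof is in Appendix I. The bound involves only local quantities, which is why our final guarantee can be independent of $B$.

## V. Optimality of Blink

We measure performance by the *net hit rate*

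$$\eta(t)=\frac1t\,\mathbb E\big[\text{hits in }[0,t]-\text{fetches made by rule 3 in }[0,t]\big].$$

Requests lost because of hiding count as misses. Clearly $\eta(t)\le G^*$.

### A. A finite-time bound

For a set $K$ of BSs, let

$$\delta_K(x)=\max\{G(x')-G(x):\ x'\text{ is an allocation that agrees with }x\text{ outside }K\}.$$

This is the gain available from refilling all the caches in $K$ jointly. It lies between $0$ and $|K|\Lambda$.

For a partition $\mathcal K$ of the BSs into *clusters*, let $\operatorname{cut}(\mathcal K)$ be the total rate of the classes $(f,I)$ for which $I$ meets more than one cluster. The partition is used only in the analysis.

**Proposition V.1.** *For every integer $n\ge1$, every $\Lambda\ge1$ and every $\varepsilon>0$ there is $r_0=r_0(n,\Lambda,\varepsilon)$ with the following property. Let $r\ge r_0$, and run Blink on any network with loads at most $\Lambda$ and $d\le F^r$. Then, for every partition $\mathcal K$ into clusters of at most $n$ BSs and every $t\ge F^{10r^2}$,*

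$$\frac1t\int_0^t\sum_{K\in\mathcal K}\mathbb E\,\delta_K(X(\tau))\,d\tau\le\varepsilon B,\tag{2}$$

$$\eta(t)\ge G^*-\min\{\operatorname{cut}(\mathcal K),\,G^*/2\}-\varepsilon B.\tag{3}$$

The threshold $r_0$ does not depend on $B$, $F$, $C$ or the popularities. For $n=1$, inequality (2) is an approximate, finite-time form of the local optimality studied in [1]. For larger $n$ it also covers joint changes at several caches.

The proof, in Appendix II-A, has two main steps. A free energy argument shows that the law of $X(\tau)$ nearly satisfies detailed balance with respect to the weights $e^{\beta G}$, on average over time. A combinatorial argument shows that any improvable cluster can be improved by a bounded number of insertions and evictions, along which $G$ drops by only $O(1/C)$. No bound on the mixing time is needed.

### B. Blink achieves the global maximum hit rate on every network

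Let $\varphi(t)$ be the expected fraction of $[0,t]$ during which the allocation is not optimal.

**Proposition V.2.** *Fix any network in the model of Sec. III.*

*(i) As $q\to0$, we have $\varphi(t)\to0$ and $\eta(t)\to G^*$, uniformly over the initial state and over $t\ge F^{10r^2}$.*

*(ii) Suppose that each BS, from its own starting time, uses the values $r=2,3,\dots$ in turn. It keeps the value $r$ for a time $F^{11(r+1)^2}$ and starts a new frame at each change. Then $\varphi(t)\to0$ and $\eta(t)\to G^*$ as $t\to\infty$.*

The proof is in Appendix II-B. Part (i) is the counterpart of [1, Prop. V.3] and, for the hit rate, of [2, Prop. IV.1]. Part (ii) leaves no parameter to choose. Neither part requires a unique optimum, or that each cell have users of its own.

### C. In planar networks the convergence time does not grow with the number of cells

We say that a network is *planar with density at most $\kappa$* if the BSs and users lie in the plane and, for some $\rho>0$:

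- each BS covers only users within distance $\rho$;
- each closed axis-parallel square of side $\rho$ contains at most $\kappa$ BSs.

**Proposition V.3.** *For every $\kappa$, $\Lambda$ and $\varepsilon>0$ there is $r_1=r_1(\kappa,\Lambda,\varepsilon)$ with the following property. On every planar network with density at most $\kappa$ and loads at most $\Lambda$, Blink with $r\ge r_1$ satisfies*

$$\eta(t)\ge G^*-\varepsilon B\qquad\text{for all }t\ge F^{10r^2}.$$

The proof is in Appendix II-C. If every cell has load at least $\lambda_0>0$, the total request rate is at least $B\lambda_0/(4\kappa)$. The loss in hit *ratio* is then at most $4\kappa\varepsilon/\lambda_0$.

Some restriction on the overlaps is to be expected here. For $F=2$, $C=1$ and equal rates on the edges of a graph, maximizing $G$ is the maximum cut problem, which is APX-hard already on cubic graphs [15].

## VI. Conclusions

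Under Poisson traffic and uniform choice among the available copies, caches in overlapping cells can reach the global optimum without messages from each other or feedback from their users. Rare random interruptions supply the information that the lazy bit would otherwise carry. Because this measurement is local, the time needed for a given accuracy per cell is independent of the network size in planar deployments of bounded density and load.

Two questions remain open. The threshold $r_0$ given by our proof exceeds $(2n+1)^n$, and we do not know how far it can be reduced. Moreover, identity (1) uses the symmetry of the users' choice, so it does not cover users who always select the strongest signal.

## Appendix I. Accuracy of the Local Estimates

*Proof of Proposition IV.1.* The quantity inside the expectation is at most 1. The probability that the clock of some neighbour of $b$ ticks in $(t-3W,t]$ is at most $3Wdq\le6d/m$.

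Condition on the absence of such ticks and on the history up to time $t-3W$. This does not change the law of the later requests and hiding decisions. The neighbours' caches remain as in $x=X(t-3W)$. We may therefore assume $(b,f)\in x$, and then $\Delta_{b,f}(X(t))=\Delta_{b,f}(x)=:\Delta$. Define $\sigma$ and $\bar\sigma$ for $x$ as in Sec. IV-A, and let $H(\tau)$ be the set of hidden BSs at time $\tau$.

The last frame completed by $b$ lies in $[t-2W,t]$. Every slot of any BS that meets this frame starts after $t-3W$. Hence, at each time $\tau$ in the frame, the BSs are hidden independently with probability $1/m$.

Let $\sigma_1$ and $\sigma_2$ be the time averages of $\sigma(H(\tau))$ over the first slot and over the rest of the frame. Given the hiding decisions, $A$ and $A'$ are Poisson with means $s\sigma_1$ and $s^2\sigma_2$. We have

$$
\begin{aligned}
m\Big(\frac As-\frac{A'}{s^2}\Big)-\Delta={}&m\Big(\frac As-\sigma_1\Big)-m\Big(\frac{A'}{s^2}-\sigma_2\Big)-m(\sigma_2-\bar\sigma)\\
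&+\big[m(\sigma(\emptyset)-\bar\sigma)-\Delta\big]+m\big(\sigma_1-\sigma(\emptyset)\big).
\end{aligned}
$$

We bound the five terms in turn.

- Since $0\le\sigma\le\Lambda$, each of the first two terms has mean absolute value at most $m\sqrt{\Lambda/s}\le\Lambda/m$.
- The variables $\sigma(H(\tau))$ have mean $\bar\sigma$ and variance at most $\Lambda^2/4$. Two of them are independent if their times differ by at least $s$. Thus $\operatorname{Var}\sigma_2\le\Lambda^2/(2s)$, and the third term has mean absolute value at most $\Lambda/m$.
- The fourth term lies in $[0,\Lambda/m]$ by (1).
- The fifth term is zero unless a neighbour of $b$ is hidden at some time in the first slot. That slot meets at most two slots of each neighbour, so this has probability at most $2d/m$.

The map $z\mapsto e^{-\beta\max\{0,z\}}$ is $\beta$-Lipschitz. The expectation in the proposition is therefore at most

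$$\frac{6d}m+\frac{2d}m+\frac{4\beta\Lambda}m\le\frac{12d\beta\Lambda}m.\qquad\blacksquare$$

## Appendix II. Blink's Optimality

An *edge of type $(b,f)$* is a pair of allocations $(x,y)$ with $(b,f)\notin x$ and $y=x\cup\{(b,f)\}$. A *path* is a sequence of allocations in which consecutive ones form an edge, in either order. Define

$$\pi_\tau(x)=\Pr\{X(\tau)=x\},\qquad u_\tau(x)=\pi_\tau(x)e^{-\beta G(x)},$$

$$R_{b,f}(\tau)=\sum_{(x,y)\text{ of type }(b,f)}e^{\beta G(x)}\,|u_\tau(x)-u_\tau(y)|.$$

The quantity $R_{b,f}$ measures the failure of detailed balance for the copy $(b,f)$.

### A. Proof of Proposition V.1

We use Lemmas II.1–II.3, which are stated and proved below. Let $g=(2n+1)^n$ and $h=6gn^2\Lambda$. Take $r$ large enough that $r\Lambda\le2^r$, and recall that $F^{10r^2}=m^{10}$.

Fix a cluster $K$ and a time $\tau$. For each $x$ with $\delta_K(x)\ge\varepsilon/2$, take the path given by Lemma II.2 and erase its loops. Call it $\Gamma_x$, and call its endpoint $y_x$. The lemma and the choice $\beta=rC\ln F$ give

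$$e^{\beta(G(x)-G(y_x))}\le F^{-r\varepsilon/(4n)},\qquad e^{\beta(G(x)-G(z))}\le F^{hr}\quad\text{for all }z\text{ on }\Gamma_x.$$

Apply the triangle inequality to $u_\tau$ along $\Gamma_x$ and multiply by $e^{\beta G(x)}$. This yields

$$\pi_\tau(x)\le F^{-r\varepsilon/(4n)}\pi_\tau(y_x)+F^{hr}\sum_{\text{edges }(z,z')\text{ of }\Gamma_x}e^{\beta G(z)}|u_\tau(z)-u_\tau(z')|.$$

Each path has at most $3gn$ steps, and each step changes one of at most $nF$ copies. A given allocation or edge thus belongs to $\Gamma_x$ for at most

$$(nF+1)^{3gn}\le F^{6gn^2}\le F^h$$

allocations $x$. Summing over $x$, we obtain

$$\Pr\{\delta_K(X(\tau))\ge\varepsilon/2\}\le F^{h-r\varepsilon/(4n)}+F^{h+hr}\sum_{b\in K}\sum_fR_{b,f}(\tau).$$

Since $\delta_K\le|K|\Lambda$ and there are at most $B$ clusters,

$$\sum_K\mathbb E\,\delta_K(X(\tau))\le\frac{\varepsilon B}2+B\Lambda F^{h-r\varepsilon/(4n)}+n\Lambda F^{h+hr}\sum_{b,f}R_{b,f}(\tau).$$

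We integrate this over $[3W,t]$ using Lemma II.1. On $[0,3W]$ we use the trivial bound $B\Lambda$, noting that $3W/t\le6/m^2$. The left side of (2) is then at most $B(\varepsilon/2+\xi)$, where

$$\xi=\frac{6\Lambda}{m^2}+\Lambda F^{h-r\varepsilon/(4n)}+n\Lambda F^{h+(h+5)r-r^2/2}.$$

Both exponents of $F$ tend to $-\infty$ as $r$ grows, and $m\ge2^{r^2}$. We can therefore choose $r_0(n,\Lambda,\varepsilon)$ so that $\xi+3\Lambda/m\le\varepsilon/2$ for all $r\ge r_0$ and all $F\ge2$. This proves (2).

Each hidden BS lowers the instantaneous hit rate by at most $\Lambda$. After time $s$, the expected number of hidden BSs is $B/m$. Fetches occur at rate at most $qB$. Hence

$$\eta(t)\ge\frac1t\int_0^t\mathbb E\,G(X(\tau))\,d\tau-B\Lambda\Big(\frac1m+\frac st\Big)-qB.$$

The subtracted terms total at most $3B\Lambda/m$. Lemma II.3 and the bound $B(\varepsilon/2+\xi)$ now give (3). $\blacksquare$

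**Lemma II.1.** *If $d\le F^r$, $r\Lambda\le2^r$ and $t\ge m^{10}$, then*

$$\frac1t\int_{3W}^t\sum_{b,f}R_{b,f}(\tau)\,d\tau\le BF^{5r-r^2/2}.$$

*Proof.* Let $\theta=\beta\Lambda\ge1$, and define

$$\Psi(\tau)=-\sum_x\pi_\tau(x)\ln u_\tau(x).$$

This is the entropy of $X(\tau)$ plus $\beta\,\mathbb E\,G(X(\tau))$. There are at most $2^{BF}$ allocations and $G\le B\Lambda$, so

$$0\le\Psi\le B(F+\theta)\le2BF\theta.$$

For $\tau>0$ every allocation has positive probability, because the clocks may first empty the caches and then load that allocation. The jump rates are bounded, so $\pi_\tau$ is Lipschitz in $\tau$. It follows that $\Psi$ is absolutely continuous on $[3W,t]$.

For an edge $(x,y)$ of type $(b,f)$, put

$$\alpha=\pi_\tau(x),\qquad\nu=\pi_\tau(y)e^{-\beta\Delta_{b,f}(y)},\qquad\hat\nu=\mathbb E\big[\mathbf 1\{X(\tau)=y\}\,e^{-\beta\hat\Delta_{b,f}(\tau)}\big].$$

The ticks at which $b$ draws $f$ form a Poisson process of rate $q/F$ whose increments are independent of the past. For almost every $\tau$, the net probability flow from $x$ to $y$ is therefore $(q/F)(\alpha-\hat\nu)$. This does not require $X$ to be a Markov process. Since $u_\tau(x)/u_\tau(y)=\alpha/\nu$,

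$$\Psi'(\tau)=\frac qF\sum_{\text{edges}}(\alpha-\hat\nu)\ln\frac\alpha\nu.\tag{4}$$

Let $\zeta=|\hat\nu-\nu|$. We claim that

$$(\alpha-\hat\nu)\ln\frac\alpha\nu\ \ge\ \frac{(\alpha-\nu)^2}{\alpha+\nu}-2\theta\zeta.\tag{5}$$

Suppose first that $(\alpha-\hat\nu)(\alpha-\nu)\ge0$. Since $|\ln(\alpha/\nu)|\ge|\alpha-\nu|/(\alpha+\nu)$, the left side of (5) is at least

$$|\alpha-\hat\nu|\,\frac{|\alpha-\nu|}{\alpha+\nu}\ge\frac{(\alpha-\nu)^2}{\alpha+\nu}-\zeta.$$

Otherwise $\alpha$ lies strictly between $\nu$ and $\hat\nu$. Then $(\alpha-\nu)^2/(\alpha+\nu)\le\zeta$, so it suffices to show that the left side is at least $-\theta\zeta$.

- If $\nu<\alpha<\hat\nu$, this follows from $\hat\nu-\alpha\le\zeta$ and $\alpha<\hat\nu\le\pi_\tau(y)\le e^\theta\nu$.
- If $\hat\nu<\alpha<\nu$, the left side is at least $-\alpha\ln(\nu/\alpha)\ge-(\nu-\alpha)\ge-\zeta$.

This proves (5).

Now sum over the edges of one type $(b,f)$. These edges are pairwise disjoint, so $\sum(\alpha+\nu)\le1$. Also $\sum|\alpha-\nu|=R_{b,f}$. By the Cauchy–Schwarz inequality, $\sum(\alpha-\nu)^2/(\alpha+\nu)\ge R_{b,f}^2$. For $\tau\ge3W$, Proposition IV.1 gives $\sum\zeta\le12d\theta/m$. From (4) and (5),

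$$\Psi'(\tau)\ge\frac qF\sum_{b,f}\Big(R_{b,f}(\tau)^2-\frac{24d\theta^2}m\Big).$$

Integrating, and using $qt\ge m$, we get

$$\frac1t\int_{3W}^t\sum_{b,f}R_{b,f}^2\,d\tau\le\frac{2BF^2\theta}{m}+\frac{24BFd\theta^2}m\le\frac{26BF^2d\theta^2}m.$$

By Cauchy–Schwarz again, the quantity in the lemma is at most $6BF\theta\sqrt{dF/m}$. We have $6\le F^3$, $\theta\le r\Lambda F^2\le F^{r+2}$ and $d\le F^r$. The bound is thus at most $BF^{13/2+3r/2-r^2/2}$, which is at most $BF^{5r-r^2/2}$ because $r\ge2$. $\blacksquare$

**Lemma II.2.** *Let $|K|\le n$, $g=(2n+1)^n$ and $\delta_K(x)>0$. There is a path from $x$ to an allocation $y$, with at most $3gn$ steps that change only caches in $K$, such that*

$$G(y)\ge G(x)+\frac{\delta_K(x)}{2nC},\qquad G(z)\ge G(x)-\frac{4gn\Lambda}C\quad\text{for every }z\text{ on the path}.$$

*Proof.* We first choose $y$. Let $x'$ attain $\delta_K(x)$. The allocations $x$ and $x'$ differ on at most $2nC$ contents. For each such content $f$, let $v_f\in\{-1,0,1\}^K$ be the change in the cache occupancies when the copies of $f$ are switched from $x$ to $x'$.

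Let $c=\sum_fv_f$. For each $b\in K$, add $|c_b|$ auxiliary vectors equal to $-\operatorname{sign}(c_b)\,\mathbf e_b$, where $\mathbf e_b$ is the unit vector of coordinate $b$. The enlarged family sums to zero. Partition it into minimal nonempty subfamilies with sum zero.

The Steinitz lemma [10] states that vectors of norm at most 1 in a normed space of dimension at most $n$, if they sum to zero, can be ordered so that all partial sums have norm at most $n$. Apply it to a minimal subfamily with the maximum norm. The nonempty partial sums are integer points of $[-n,n]^K$, and by minimality they are distinct. Each subfamily therefore has at most $g$ members.

Switching the contents of one subfamily from $x$ to $x'$ changes the occupancy of cache $b$ by an amount between $0$ and $c_b$. The new occupancy lies between those under $x$ and $x'$, so the result is an allocation. Since $G$ is a sum over contents, the gains of these switches add up to $\delta_K(x)$. At most $2nC$ subfamilies contain a vector $v_f$, so one switch gains at least $\delta_K(x)/(2nC)$. Let $P$ be its set of contents, so that $|P|\le g$, and let $y$ be the resulting allocation.

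We now construct the path. If $C<4g$, remove the copies in $x\setminus y$ and then add those in $y\setminus x$. This takes at most $gn$ steps. Only requests from the cells in $K$ are affected, so $G$ drops by at most $n\Lambda\le4gn\Lambda/C$.

If $C\ge4g$, we first make room. While some cache in $K$ has fewer than $g$ free places, remove from it a copy with the smallest current marginal gain among the contents outside $P$. Such a cache holds at least $C-2g\ge C/2$ contents outside $P$, and their marginal gains sum to at most $\Lambda$. Each removal thus costs at most $2\Lambda/C$. There are at most $gn$ removals, with total cost at most $2gn\Lambda/C$.

Next add the copies in $y\setminus x$, which now fit. Then remove those in $x\setminus y$, and finally restore the copies that were removed to make room. The path ends at $y$ after at most $3gn$ steps.

At every step, the contents outside $P$ contribute at least their hit rate under $x$ minus $2gn\Lambda/C$. The copies of the contents in $P$ always include either all those in $x$ or all those in $y$. These contents therefore jointly contribute at least their hit rate under $x$. $\blacksquare$

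**Lemma II.3.** *For every allocation $x$ and every partition $\mathcal K$,*

$$G^*-G(x)\le\sum_{K\in\mathcal K}\delta_K(x)+\min\{\operatorname{cut}(\mathcal K),\,G^*/2\}.$$

*Proof.* Let $x^*$ be optimal, and let $x^K$ agree with $x^*$ on $K$ and with $x$ elsewhere. Fix a class $(f,I)$ and write $\chi(z)=\mathbf 1\{k_{f,I}(z)\ge1\}$. We claim that

$$\sum_K\big(\chi(x^K)-\chi(x)\big)\ge\chi(x^*)-\chi(x)-\chi(x)\,\mathbf 1\{I\text{ meets several clusters}\}.$$

If $I$ lies in one cluster, the two sides are equal. Suppose that $I$ meets several clusters.

- If $\chi(x)=0$, all terms on the left are nonnegative, and one of them is 1 when $\chi(x^*)=1$.
- If $\chi(x)=1$, a term is negative only when $K$ contains all the BSs in $I$ that store $f$ under $x$. This holds for at most one $K$. The left side is then at least $-1$, and the right side is at most $-1$.

Multiply by $\lambda_{f,I}$ and sum over the classes. Since $G(x^K)-G(x)\le\delta_K(x)$, we get

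$$G^*-G(x)\le\sum_K\delta_K(x)+\min\{\operatorname{cut}(\mathcal K),G(x)\}.$$

The bound with $G(x)$ rearranges to $G^*-G(x)\le\frac12\sum_K\delta_K(x)+G^*/2$. $\blacksquare$

### B. Proof of Proposition V.2

(i) Apply Proposition V.1 with $n=B$ and a single cluster $K$. Then $\operatorname{cut}(\mathcal K)=0$ and $\delta_K(x)=G^*-G(x)$. The condition $d\le F^r$ holds for large $r$. If all allocations are optimal then $\varphi=0$. Otherwise, let $\gamma$ be the smallest positive value of $G^*-G(x)$. For every $\varepsilon>0$ and all large $r$, (2) gives $\varphi(t)\le\varepsilon B/\gamma$. In both cases, (3) gives $\eta(t)\ge G^*-\varepsilon B$.

(ii) Write $m_r=F^{r^2}$, and let all starting times lie in $[0,\omega]$. For large $r$, all BSs use the value $r$ on an interval $J_r$ of length at least $m_{r+1}^{11}-\omega\ge m_r^{10}$. Consecutive intervals are separated by at most $\omega$.

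Condition on the state at the start of $J_r$. Part (i) applies to every initial segment of $J_r$ of length at least $m_r^{10}$. On such a segment, the expected fraction of non-optimal time and the expected loss per unit time tend to zero uniformly as $r\to\infty$.

Given a large $t$, let $J_r$ be the last interval that starts before $t$. Such segments cover all of $[0,t]$ except a fixed initial period, gaps of total length at most $r\omega$, and possibly an initial part of $J_r$ shorter than $m_r^{10}$. The value $r-1$ was kept for a time $m_r^{11}$, so $t\ge m_r^{11}$ and the uncovered part has length $o(t)$. The expected loss per unit time on it is at most $B(\Lambda+1)$. Both limits follow. $\blacksquare$

### C. Proof of Proposition V.3

The neighbours of a BS lie in a square of side $4\rho$ centred on it, so $d\le16\kappa$.

Let $k=\lceil8/\varepsilon\rceil$. Partition the BSs by a square grid of side $k\rho$ with a uniformly random offset. Each cluster has at most $n=\lceil\kappa k^2\rceil$ BSs. The BSs that cover a given user lie in a square of side $2\rho$, which the grid lines meet with probability at most $4/k$. The total request rate is at most $B\Lambda$.

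Now carry out this construction with $\varepsilon/\Lambda$ in place of $\varepsilon$, that is, with $k=\lceil8\Lambda/\varepsilon\rceil$ and the corresponding $n$. Some offset then gives

$$\operatorname{cut}(\mathcal K)\le\frac{4B\Lambda}k\le\frac{\varepsilon B}2.$$

The claim follows from (3), applied with accuracy $\varepsilon/2$ and

$$r_1=\max\{r_0(n,\Lambda,\varepsilon/2),\ \lceil\log_2(16\kappa)\rceil\}.\qquad\blacksquare$$
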